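# A spurious funnel in unconstrained real Gaussian phase retrieval up to oversampling 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stojnic predicts the success of descending phase retrieval algorithms from the *parametric manifold*, the minimum of the loss at a given norm and overlap. From a partially lifted lower bound he reports a single funnel on the unit ball at oversampling $\alpha\approx1.4$. We prove that no amount of further lifting can give this value without the norm constraint. For real Gaussian measurements and $1<\alpha\le 3/2$, the *exact* unconstrained manifold has a funnel at zero overlap, of constant width and of depth proportional to the dimension. This holds for every admissible loss: a separable double well of polynomial growth, with curvature bounded from above, for which a random vector of some norm beats the zero vector. The amplitude and intensity losses are both admissible. The constant $3/2$ is optimal for this statement. For each $\alpha>3/2$ we construct an admissible loss, whose wells need not lie at the measured magnitudes, for which this funnel is absent.

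**Index Terms: Phase retrieval; Parametric manifold; Norm constraint; Replica symmetry breaking.**

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have iid standard normal entries, let $\bar{\mathbf x}$ be a unit vector, and suppose that $\mathbf y=|A\bar{\mathbf x}|$ is observed. We work in the proportional regime $m/n\to\alpha>1$. Descending algorithms look for $\pm\bar{\mathbf x}$ by decreasing a loss

$$L(\mathbf x)=\sum_{i=1}^m\ell\big(y_i,(A\mathbf x)_i\big).\tag{1}$$

The usual choices are the amplitude loss $\ell=(|z|-y)^2$ and the intensity loss $\ell=(z^2-y^2)^2$.

Stojnic [1] studies the minimum of $L$ subject to $\|\mathbf x\|^2=c$ and $\mathbf x^T\bar{\mathbf x}=x$. As a function of $(c,x)$ this is the parametric manifold, and its local minima are the funneling points. Random duality theory (RDT) bounds the manifold from below. On $c\le1$, the plain bound has a single funnel from $\alpha\approx1.7932$, and a partially lifted bound has one from $\alpha\approx1.4$.

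The plain gradient method does not respect $c\le1$. Section 4.1 of [1] finds additional funnels of the RDT bound at $c>1$ and leaves open how much full lifting would change them. Since lifting removes funnels inside the ball, it might also remove those outside. We prove a limit on how far this can go.

### 1.1 Related prior work

⋆ *Landscapes:* The results of [1, 2] bound the height of the manifold from one side, so they do not determine its shape. Some smoothed amplitude losses have no spurious minima when $\alpha$ is a large constant [3]. Local minima at a given $\alpha$ have been studied by replica calculations [4] and by Kac–Rice first moments [5, 6]. A first moment can exclude minima, but does not by itself show that they exist.

⋆ *Role of the norm:* Ma, Xu and Maleki [7] observed that $\ell_2$ regularization helps even without noise. Their message passing method for the real amplitude loss succeeds for $\alpha>\pi^2/4-1$. They report that it needs about $2.5$ when unregularized.

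⋆ *Thresholds:* Spectral methods correlate with the signal for $\alpha>1/2$ [8, 9]. Bayes-optimal message passing recovers it above approximately $1.13$ [10, 11]. The number $3/2$ appears in [12] as the algorithmic weak recovery threshold for real Haar matrices. This suggests an interpretation of our result: unconstrained minimization of (1) sees only the range of $A$, which is a Haar subspace. The proof does not use [12].

⋆ *Spin glass methods:* The equations in Lemma 2 are of the type derived for perceptrons by the replica method [13]. Chen and Mourrat [14] obtained such stationarity equations for non-convex spin glasses by the cavity method, without a variational formula, and we follow that idea. We also use the diffusion viewpoint of Auffinger and Chen [15] and Panchenko's ultrametricity theorem [16, 17].

### 1.2 Our contributions

All results concern real Gaussian measurements and the admissible losses defined in Section 2.1.

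- We derive stationarity equations for the exact manifold, with no restriction on the number of lifting levels (Lemma 2).
- For every admissible loss and $1<\alpha\le3/2$, the minimum of $L/n$ at overlap $x$ grows at least quadratically near $x=0$. For each fixed loss this continues slightly beyond $3/2$ (Theorem 1). The funnel is therefore present at ratios where the signal can be recovered efficiently.
- For the amplitude loss, the squared norm at the bottom of the funnel is asymptotically between $1/(\alpha-1)$ and $\alpha/(\alpha-1)$ (Corollary 1).
- For every $\alpha>3/2$, some admissible loss has a minimum that instead decreases quadratically near $x=0$ (Theorem 2).

## 2 Unconstrained real phase retrieval

By rotational invariance take $\bar{\mathbf x}=e_1$. Put $N=n-1$ and write $A=[\mathbf g,B]$, with rows $(g_i,b_i)$, so that $y_i=|g_i|$. For $\mathbf x=(x,w)$ define

$$\xi_n(x,r)=\frac1n\min_{\|w\|=r}L(x,w),\qquad \psi_n(x)=\min_{r\ge0}\xi_n(x,r).\tag{2}$$

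Thus $\xi_n$ is the scaled manifold in the coordinates $x$ and $r=\sqrt{c-x^2}$, and $\psi_n$ is its lowest point at overlap $x$.

Inside expectations, $g,g'$ are independent standard normals and $y=|g|$. The abbreviation w.h.p. means with probability tending to one. Constants $C$ depend only on $\ell$ and $\alpha$, and are uniform for $\alpha$ in compact subsets of $(1,\infty)$.

### 2.1 Admissible losses

Let $\ell(y,z)\ge0$ be measurable, and continuous and even in $z$. Primes on $\ell$ denote $z$-derivatives. Set $\Lambda=1+y+|z|$. We call $\ell$ *admissible* if, for some $p\ge2$:

- **(A1)** $|z|^p/C-C(1+y)^p\le\ell\le C\Lambda^p$.
- **(A2)** $\ell''\le C\Lambda^{p-2}$ in the sense of distributions.
- **(A3)** For almost every $y$, the function $\ell(y,\cdot)$ has exactly two global minimizers $\pm z_*(y)$, with $z_*(y)>0$.
- **(A4)** $\mathbb E\ell(y,\rho g')<\mathbb E\ell(y,0)$ for some $\rho>0$.

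The amplitude loss is admissible with $p=2$, and the intensity loss with $p=4$. For (A4), note that the respective expectations are $1-4\rho/\pi+\rho^2$ and $3-2\rho^2+3\rho^4$.

Condition (A1), and (A2) applied to $\ell(y,z\pm\Lambda)\ge0$, give

$$|\ell'|\le C\Lambda^{p-1},\qquad \Lambda^p\le C\big(\ell+(1+y)^p\big),\qquad z_*\le C(1+y).\tag{3}$$

Let $(x,r)$ and $(x',r')$ lie in a fixed compact rectangle with positive radii, and let $\|w\|=r$. Put $d=|x'-x|+|r'-r|$ and $\mathcal N=L(x,w)+\sum_i(1+y_i)^p$. Write $\ell_i'$ for a one-sided derivative at $(y_i,xg_i+b_i^Tw)$. Then (A2) and (3) imply

$$L\Big(x',\frac{r'}rw\Big)\le L(x,w)+(x'-x)\sum_ig_i\ell'_i+\Big(\frac{r'}r-1\Big)\sum_i\ell_i'\,b_i^Tw+Cd^2\mathcal N.\tag{4}$$

Both sums in (4) are at most $C\mathcal N$ in absolute value.

### 2.2 The limiting manifold

**Lemma 1.** *Let $\ell$ be admissible and $\alpha>1$. There are constants $0<r_0<r_1$, $x_1\in(0,1)$ and $\Delta>0$ such that every subsequence has a further subsequence with the following properties.*

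*(a) On $\mathcal R=[-1,1]\times[r_0/2,2r_1]$, $\xi_n$ converges to a deterministic Lipschitz function $\xi$, uniformly in probability and pointwise in mean.*

*(b) On $|x|\le x_1$, $\psi_n$ converges uniformly in probability to $\psi(x)=\min_{r_0/2\le r\le2r_1}\xi(x,r)$. This minimum is attained in $[r_0,r_1]$.*

*(c) On $|x|\le x_1$, $\psi(x)\ge\alpha\mathbb E\ell(y,z_*(y))+\Delta$.*

*Proof.* We first locate the minimizing radii. Testing a fixed $w$ of norm $\rho$ gives, w.h.p. for all $|x|\le1$,

$$\psi_n(x)\le\alpha\mathbb E\ell(y,\rho g')+C|x|+o(1).$$

The least singular value of $B$ is w.h.p. at least $\sqrt n/C$. By (A1), the minimizing radii are therefore at most some $r_1$.

Next, (3) and $\ell\ge0$ give $\ell(y,z)\ge\ell(y,0)-C(1+y)^p|z|$. Hence $\xi_n(x,r)\ge\alpha\mathbb E\ell(y,0)-C(|x|+r)-o(1)$. By (A4), the minimizing radii are at least some $r_0>0$ when $|x|$ is small.

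By (4), $\xi_n$ and its Lipschitz constant on $\mathcal R$ are at most $Cn^{-1}\sum_i(1+y_i+|b_{i1}|)^p$. Removing row $i$ lowers $n\xi_n$ by at most $\ell(y_i,xg_i+b_i^Tw^{(i)})$, where the minimizer $w^{(i)}$ without that row is independent of it. The Efron–Stein inequality gives $\operatorname{Var}\xi_n=O(1/n)$. Parts (a) and (b) now follow from the Arzelà–Ascoli theorem applied to $\mathbb E\xi_n$.

For (c), the squared distance from a fixed unit vector to the range of $B$ has law $\mathrm{Beta}(\frac{m-N}2,\frac N2)$. It is below $\eta$ with probability at most $C^m\eta^{(m-N)/2}$. A union bound over the $2^m$ sign patterns shows that, for a small constant $\eta$, w.h.p.

$$\sum_i\big(|b_i^Tw|-z_*(y_i)\big)^2\ge\eta\sum_iz_*(y_i)^2\qquad\text{for all }w.$$

Define $\omega_K(y)=\sup_z\{(|z|-z_*)^2-K(\ell(y,z)-\ell(y,z_*))\}$. By (A1) and (A3), $\omega_K$ is polynomially bounded for large $K$ and decreases to zero as $K\to\infty$. Fix $K$ with $\mathbb E\omega_K\le\frac\eta2\mathbb Ez_*^2$. Then

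$$\psi(0)\ge\alpha\mathbb E\ell(y,z_*)+\frac{\alpha\eta}{2K}\mathbb Ez_*^2.$$

Since $\psi$ is Lipschitz, (c) follows after decreasing $x_1$. ∎

From now on we work along such a subsequence. No constant will depend on its choice.

## 3 Analysis of the exact manifold

We determine the sign of $\psi'$ near zero without computing $\xi$.

### 3.1 The slope at small overlap

**1) *The Parisi diffusion.*** Fix $(x,r)\in\mathcal R$ and $\beta\ge2$, and set $T=r^2$. Let $\ell_\beta$ be the convolution of $\ell$ in $z$ with a smooth even probability density of support $[-1/\beta,1/\beta]$. It satisfies (A1), (A2), (4) and the first two bounds in (3), uniformly in $\beta$. Also $|\ell_\beta-\ell|\le C\Lambda^p/\beta$.

For a finitely supported probability measure $\zeta$ on $[0,T]$, put

$$\gamma(t)=\beta\zeta([0,t]),\qquad\chi(t)=\int_t^T\gamma(s)\,ds.$$

For each $y$, let $\Phi$ solve

$$\partial_t\Phi+\tfrac12\Phi''-\tfrac12\gamma(\Phi')^2=0,\qquad\Phi(T,z)=\ell_\beta(y,z).\tag{5}$$

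Let $W$ be a Brownian motion independent of $g$. On an interval $[t,t')$ where $\gamma$ is constant,

$$\Phi(t,z)=-\gamma^{-1}\log\mathbb E_We^{-\gamma\Phi(t',z+W_{t'-t})},$$

with a plain expectation if $\gamma=0$. The Gaussian kernels tilted by these exponentials are the transition kernels of

$$dX_t=-\gamma\Phi'(t,X_t)\,dt+dW_t,\qquad X_0=xg.$$

Write $M_t=\Phi'(t,X_t)$ and $H_t=\Phi''(t,X_t)$. Itô's formula gives

$$d\Phi(t,X_t)=-\tfrac12\gamma M_t^2dt+M_tdW_t,\qquad dM_t=H_tdW_t,\qquad dH_t=\gamma H_t^2dt+\Phi'''dW_t.\tag{6}$$

The explicit formula shows that $X_t$ has all moments and that all $z$-derivatives of $\Phi$ grow polynomially. The stochastic integrals are therefore martingales.

Apply Itô's formula also to Brownian motion with drift $\gamma v$, for a constant $v$. Since $\frac12(\Phi')^2+v\Phi'\ge-\frac12v^2$, we get for $t\le t'$

$$\Phi(t,z)\le\mathbb E_W\Phi\Big(t',z+v\int_t^{t'}\gamma+W_{t'-t}\Big)+\frac{v^2}2\int_t^{t'}\gamma.\tag{7}$$

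By (6), $\Phi'(t,z)$ is the mean of $\ell_\beta'(y,X_T)$ given $X_t=z$, and $\Phi(t,z)$ is at least the corresponding mean of $\ell_\beta(y,X_T)$. With (3) and (7) this yields, uniformly in $\beta$ and $\zeta$,

$$0\le\Phi\le C\Lambda^p,\qquad|\Phi'|\le C\big(\Phi+(1+y)^p\big).\tag{8}$$

Gronwall's inequality for powers of $\Phi(t,X_t)+(1+y)^p$ then bounds every moment of $X_T$, uniformly in $\zeta$.

The central quantity is

$$k(t)=\alpha\mathbb E\big[M_t(X_t-xg)-\chi(t)M_t^2\big].$$

From (6), $k'=\alpha\mathbb E[H_t-\chi(t)H_t^2]$ and $\frac d{dt}\big(\alpha\chi(t)\mathbb EH_t\big)=-\gamma k'$. Integration gives

$$\alpha\chi(0)\mathbb EH_0=\beta\int\big(k(T)-k(q)\big)\zeta(dq).\tag{9}$$

Let $q_0$ be the smallest atom of $\zeta$. On $[0,q_0]$ the process $X$ is Brownian and $H$ is a martingale. Hence

$$k(q_0)=\alpha q_0\mathbb EH_0-\alpha\chi(0)\mathbb EM_{q_0}^2,\qquad\mathbb EM_{q_0}^2\ge\mathbb EM_0^2+q_0\mathbb EH_0^2.\tag{10}$$

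Finally, (6) bounds $|H_t|$ by the conditional mean of $|\ell_\beta''|+\beta(\ell_\beta')^2$ at $X_T$. For fixed $\beta$, the functions $k$ are therefore bounded and Lipschitz uniformly in $\zeta$.

**2) *Stationarity equations.*** For independent samples $w^1,w^2,\dots$ from a Gibbs measure on the sphere of radius $r$, put $Q_{ab}=(w^a)^Tw^b$. We use three standard facts.

**(F1)** [17, Chapter 3]. Add to the exponent of the Gibbs density the perturbation $h_N=N^{1/3}\sum_{j\ge1}2^{-j}s_{N,j}h_{N,j}$. Here the $h_{N,j}$ are independent Gaussian polynomials with covariance $(w^Tw'/T)^j$. Suppose the log partition function has variance $O(N)$, uniformly in $s_{N,j}\in[0,3]$. Then there are deterministic $s_{N,j}\in[1,2]$ for which every limit law of $(Q_{ab})$ satisfies the Ghirlanda–Guerra identities. The proof needs only that the self-overlap is constant, so it applies on the sphere.

**(F2)** [16; 17, Chapter 2]. Such a limit array is nonnegative, and its law is determined by the law $\zeta_\infty$ of $Q_{12}$. For any finitely supported $\zeta_j\to\zeta_\infty$ on $[0,T]$, it is the limit of the overlap arrays of the Ruelle cascades with overlap laws $\zeta_j$.

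**(F3)** [18; 17, Chapter 4]. On the cascade with overlap law $\zeta$, take the Gaussian field $Z$ whose covariance is the overlap. Give each sample an extra independent Gaussian that brings its variance to $T$. Reweight the measure by $e^{-\beta\ell_\beta(y,xg+Z)}$. Then $Q_{12}$ still has law $\zeta$. Given $Q_{12}=q$, the two values of $xg+Z$ are the endpoints of two copies of $X$ that agree until time $q$ and evolve independently afterwards.

**Lemma 2.** *Let $(x,r)\in\mathcal R$ and $\beta\ge2$, and put $\delta_\beta=C\beta^{-1}\log\beta$. There is a finitely supported $\zeta$ such that, with $\lambda=(k(T)-1/\beta)/T$:*

*(a) $|k(q)-\lambda q|\le\beta^{-2}$ at every atom $q$ of $\zeta$.*

*(b) $|\alpha\mathbb E\ell_\beta(y,X_T)-\xi(x,r)|\le\delta_\beta$.*

*(c) For all $(x',r')\in\mathcal R$, with $d$ as in (4),*

$$\xi(x',r')\le\xi(x,r)+(x'-x)\,\alpha\mathbb E[gM_0]+\Big(\frac{r'}r-1\Big)k(T)+Cd^2+\delta_\beta.$$

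*Proof.* Let $L_\beta$ be (1) with $\ell_\beta$ in place of $\ell$. Let $\langle\cdot\rangle$ be the Gibbs average with density proportional to $e^{-\beta L_\beta(x,w)+h_N(w)}$ on $\|w\|=r$. Let $\langle\cdot\rangle_-$ be the same average with the last row removed.

By Jensen's inequality, adding a row changes the log partition function by at most $\beta$ times the Gibbs average of its loss in the system without it. This has bounded second moment. The Efron–Stein and Gaussian Poincaré inequalities thus verify the hypothesis of (F1). Apply (F1) to $\langle\cdot\rangle_-$ and pass to a subsequence along which its overlap array converges. The usual bound on norms of Gaussian tensors gives

$$\mathbb E\sup_w\big(|h_N|+\|\nabla h_N\|\big)=O(N^{5/6}).\tag{11}$$

*Adding one row.* Write the last row as $(g,b)$ and put $z^a=xg+b^Tw^a$. Let $U(g,Q_{12},z^1,z^2)$ be continuous in its last three arguments, with $|U|\le C(1+y+|z^1|+|z^2|)^p$. Then

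$$\langle U\rangle=\mathcal Z^{-2}\big\langle Ue^{-\beta\ell_\beta(y,z^1)-\beta\ell_\beta(y,z^2)}\big\rangle_-,\qquad\mathcal Z=\big\langle e^{-\beta\ell_\beta(y,z^1)}\big\rangle_-.$$

We claim that $\mathbb E\langle U\rangle$ is a continuous function of the law of the overlap array under $\langle\cdot\rangle_-$.

Reweighting by $e^{-\beta\ell_\beta}$ lowers the mean of $\ell_\beta$. So (3) bounds $|\langle U\rangle|$ by $C(\langle\ell_\beta\rangle_-+(1+y)^p)$, which has bounded second moment. Moreover $1\ge\mathcal Z\ge e^{-\beta\langle\ell_\beta\rangle_-}$. At a uniformly small cost in expectation, we can therefore truncate $g$, replace $\mathcal Z^{-2}$ by $\max(\mathcal Z,\varepsilon)^{-2}$, and approximate the latter by a polynomial in $\mathcal Z$. Expanding in samples and integrating over $(g,b)$ leaves a bounded continuous function of finitely many overlaps. The same approximation is valid for cascades, which proves the claim.

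Choose finitely supported $\zeta_j\to\zeta_\infty$ with $\operatorname{supp}\zeta_j\subset\operatorname{supp}\zeta_\infty$. By (F2), $\lim_n\mathbb E\langle U\rangle$ is the limit in $j$ of the expectations described in (F3).

*Part (a).* Put $K_{1a}=N^{-1}(w^a)^T\nabla_wL_\beta(x,w^1)$. As a function of $w^1$, the tangent field $w^2-Q_{12}w^1/T$ has divergence $-(N-1)Q_{12}/T$. Integrate by parts on the sphere and use (11). For every smooth $\varphi$ this gives

$$\mathbb E\Big\langle\varphi(Q_{12})\Big[K_{12}-\frac{Q_{12}}T\Big(K_{11}-\frac1\beta\Big)\Big]\Big\rangle\to0.$$

The rows are exchangeable, so $K_{1a}$ may be replaced by $\alpha\ell_\beta'(y,z^1)(z^a-xg)$. Given the past of $X$ at time $q$, the means of $\ell_\beta'(y,X_T)$ and $X_T$ are $M_q$ and $X_q-\chi(q)M_q$. Under (F3), given $Q_{12}=q$, the terms $K_{12}$ and $K_{11}$ thus have means $k(q)$ and $k(T)$. Consequently

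$$\int\varphi(q)\big(k_j(q)-\lambda_jq\big)\zeta_j(dq)\to0,$$

where $k_j,\lambda_j$ correspond to $\zeta_j$. Along a subsequence, the functions $k_j(q)-\lambda_jq$ converge uniformly. Their limit must vanish on $\operatorname{supp}\zeta_\infty$. So (a) holds for $\zeta=\zeta_j$ with $j$ large.

*Parts (b) and (c).* Let $w_*$ minimize $L(x,\cdot)$ on the sphere. The cap $\|w-w_*\|\le r/\beta$ has normalized measure at least $(C\beta)^{-N}$. A uniform point of it is $sw_*+v$, where $|1-s|\le1/\beta$, $\|v\|\le r/\beta$, and $v$ has uniform direction in $w_*^\perp$. By (3), the mean of $L_\beta$ over the cap is at most

$$L(x,w_*)+\frac C\beta\Big(\mathcal N+\sum_i\big(\|b_i\|/\sqrt N\big)^p\Big).$$

The Gibbs variational principle and (11) give $\mathbb E\langle L_\beta\rangle/n\le\xi(x,r)+C\beta^{-1}\log\beta+o(1)$. The corresponding lower bound follows from $L\ge n\xi_n$. This proves (b).

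For (c), apply (4) for $L_\beta$ to a Gibbs sample and take expectations. By exchangeability and (F3), the two sums divided by $n$ converge to the limits in $j$ of $\alpha\mathbb E[gM_T]=\alpha\mathbb E[gM_0]$ and $k_j(T)$. ∎

**3) *Handling the equations.*** We now use the absence of a norm constraint. It allows $r$ to be an interior minimizer, which forces $\lambda$ to vanish.

**Lemma 3.** *There are constants $C,\eta,x_2>0$ with the following property. Let $\psi$ be differentiable at $x\in(0,x_2)$, and let $r\in[r_0,r_1]$ satisfy $\xi(x,r)=\psi(x)$. Take $\zeta$ from Lemma 2 and put $\chi=\chi(0)$ and $G=\chi H_0$. Then, as $\beta\to\infty$:*

*(a) Eventually $0<\chi\le C$, and $G\le1-\eta$ on $\{y\le1\}$.*

*(b) $\chi\psi'(x)\ge\alpha x\,\mathbb E[y^2G]-Cx^{3/2}-o(1)$.*

*(c) $\alpha\mathbb EG=1+o(1)$ and $\alpha\mathbb EG^2\le1+o(1)$.*

*Proof.* Insert $\xi(x',r')\ge\psi(x')$ in Lemma 2(c). Vary $x'$ and $r'$ separately by $\pm\varepsilon$, and let $\beta\to\infty$ and then $\varepsilon\to0$. This gives

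$$\alpha\mathbb E[gM_0]\to\psi'(x),\qquad k(T)\to0,\qquad\lambda\to0.\tag{12}$$

*Bound on $\chi$.* Suppose $\chi>0$ and let $t=(1-\varepsilon)T$. Since $\gamma$ is nondecreasing, $\chi(t)\ge\varepsilon\chi$. Use (7) on $[0,t]$ with $v=0$, and on $[t,T]$ with $v=(z_*(y)-z)/\chi(t)$. We obtain

$$\mathbb E\ell_\beta(y,X_T)\le\mathbb E\Phi(0,xg)\le\mathbb E\ell(y,z_*)+C\sqrt\varepsilon+\frac C\beta+\frac C{\varepsilon\chi}.$$

By Lemmas 1(c) and 2(b), the left side is at least $\mathbb E\ell(y,z_*)+\Delta/\alpha-o(1)$. A small constant $\varepsilon$ then gives $\chi\le C$.

Now (9), Lemma 2(a) and (12) yield

$$\alpha\mathbb EG=1+\lambda\chi+O(1/\beta)=1+o(1).$$

This is the first half of (c). It also shows that $\chi>0$.

*Bound on $G$.* Fix $g$ with $y\le1$ and let $f(t)=\mathbb E_WH_t$. By (6), $f'\ge\gamma f^2$. By (A2), (3) and (8), $f(T)\le C$. If $f(0)>0$, integration gives $1/f(0)\ge\chi+1/C$. In all cases $G\le\chi/(\chi+1/C)\le1-\eta$, which completes (a).

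*Regularity uniform in $\beta$.* We use the interior parabolic estimate [19, Chapter VII] in the following form. Suppose $|v|\le1$ and $\partial_tv+\frac12v''+av'=0$ on $[0,1]\times[-1,1]$, with measurable $|a|\le1$. Then the $C^{1/2}$ norm of $v'(0,\cdot)$ on $[-\frac12,\frac12]$ is at most an absolute constant.

The function $v=\Phi'$ solves this equation with $a=-\gamma\Phi'$. On $[0,T/2]$ we have $\gamma\le2\chi/T\le C$. So by (8), $|v|$ and $|a|$ are at most $R=C(1+y)^p$ on $[0,T/2]\times[-y-1,y+1]$. Enlarge $C$ so that $R\ge1$ and $R^{-2}\le T/2$. Apply the estimate to $R^{-1}v(t/R^2,z_0+z/R)$ for each $|z_0|\le y$. This gives

$$\|\Phi''(0,\cdot)\|_{C^{1/2}[-y,y]}\le C(1+y)^C.\tag{13}$$

Evenness gives $\Phi'(0,0)=0$, and therefore

$$|\chi M_0-xgG|\le Cx^{3/2}(1+y)^C.\tag{14}$$

Together with (12), this proves (b).

*Second moment of $G$.* Lemma 2(a) and (12) give $k(q_0)=o(1)$. Multiplying the identity in (10) by $\chi$, we find

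$$\alpha\mathbb E(\chi M_0)^2+q_0\,\alpha\mathbb EG^2\le q_0+o(1).\tag{15}$$

It remains to keep $q_0$ away from zero. By (13), $\mathbb EG\le C\varepsilon+\varepsilon^{-1}\mathbb E|gG|$ for every $\varepsilon\le1$. Since $\mathbb EG\to1/\alpha$, it follows that $\mathbb E|gG|\ge1/C$. For small $x_2$, (14) then gives $\mathbb E(\chi M_0)^2\ge x^2/C$. Thus (15) forces $q_0\ge x^2/C-o(1)$. Dividing (15) by $q_0$ completes (c). ∎

**4) *The sign of the slope.***

**Theorem 1.** *For every admissible $\ell$ there is $\alpha_\ell>3/2$ with the following property. For each $\alpha\in(1,\alpha_\ell)$ there are $\kappa,x_0>0$ such that, for every $\varepsilon>0$, w.h.p.*

$$\psi_n(x)\ge\psi_n(0)+\kappa x^2-\varepsilon\qquad\text{for all }|x|\le x_0.$$

*Proof.* Since $\mathbb E(1-y^2/3)^2=2/3$, expanding a square gives

$$\mathbb E[y^2G]=\frac32\,\mathbb E\Big(G-1+\frac{y^2}3\Big)^2+\frac32\big(2\mathbb EG-\mathbb EG^2\big)-1.$$

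We may assume $\eta\le1$. By Lemma 3(a), the event $\{y^2\le\eta\}$ contributes a positive constant $\eta'$ to the first term. By Lemma 3(c),

$$\mathbb E[y^2G]\ge\eta'+\frac3{2\alpha}-1-o(1).\tag{16}$$

The constant on the right is positive for $\alpha\le3/2$. As $\eta'$ is uniform for $\alpha\in[3/2,2]$, it stays positive up to some $\alpha_\ell>3/2$.

Lemma 3(b) and $0<\chi\le C$ now give $\psi'(x)\ge2\kappa x$ for almost every $x\in(0,x_0)$, with suitable $\kappa,x_0>0$. The function $\psi$ is even and Lipschitz, so $\psi(x)\ge\psi(0)+\kappa x^2$ for $|x|\le x_0$. The constants do not depend on the subsequence, and Lemma 1(b) finishes the proof. ∎

*Remark.* Suppose that an admissible $\ell$ sees $y$ only through a function $\varphi(y)$, as with quantized measurements. Put $V=\operatorname{Var}(\mathbb E[g^2\mid\varphi(y)])$. By (13), $G$ is within $C\sqrt x$ in $L^2$ of $\chi\Phi''(0,0)$, which is a function of $\varphi(y)$. Lemma 3(c) and Cauchy–Schwarz give

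$$\alpha\mathbb E[y^2G]\ge1-\sqrt{V(\alpha-1)}-C\sqrt x-o(1).$$

The conclusion of Theorem 1 therefore holds for $1<\alpha<1+1/V$. The spectral threshold for these data is $1/V$ [9]. The funnel thus survives for one additional measurement per unknown.

### 3.2 Algorithmic implications

Let $\hat{\mathbf x}=(\hat x,\hat w)$ minimize $L$ on the slab $|x|\le x_0$. Break ties so that $(\hat x,B\hat w)$ depends only on $\mathbf g$ and the range of $B$.

**Corollary 1.** *In the setting of Theorem 1, the following hold w.h.p.*

*(a) $\hat x=o(1)$, and $(\hat x,\|\hat w\|)$ is a local minimum of the manifold $\xi_n$.*

*(b) Consider any sequence with nonincreasing loss and steps of length at most $x_0/2$. If it starts with $|x|<x_0/2$ and $L\le L(\hat{\mathbf x})+\kappa x_0^2n/8$, then its overlap stays in $(-x_0/2,x_0/2)$ forever.*

*(c) For the amplitude loss,*

$$\frac1{\alpha-1}-o(1)\le\|\hat{\mathbf x}\|^2\le\frac\alpha{\alpha-1}+o(1).$$

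*Proof.* Part (a) follows from Theorem 1 and $\psi_n(\hat x)\le\psi_n(0)$. For (b), a sequence leaving that interval must visit $x_0/2\le|x|\le x_0$. By Theorem 1, the loss there exceeds its starting value.

For (c), the factors of the polar decomposition of $B$ are independent, and $B\hat w$ depends only on $\mathbf g$ and the orthogonal factor. The inverse Wishart law then shows that $\|B\hat w\|^2/\|\hat w\|^2$ is chi-square with $m-N+1$ degrees of freedom.

Since $\hat{\mathbf x}$ is stationary under rescaling, $\|A\hat{\mathbf x}\|^2=\|\mathbf y\|^2-L(\hat{\mathbf x})$. Using $\hat x=o(1)$, we get

$$\|\hat{\mathbf x}\|^2=\frac{\alpha-L(\hat{\mathbf x})/n}{\alpha-1}+o(1).$$

Projecting $\mathbf y$ onto the range of $B$ shows that $0\le L(\hat{\mathbf x})/n\le\alpha-1+o(1)$. ∎

At $\alpha=1.4$, the amplitude loss therefore has a spurious funneling point with $c$ asymptotically in $[2.5,3.5]$. The constraint $c\le1$ of [1] excludes it, while any fixed bound on $c$ larger than $3.5$ admits it. The corollary does not assert that a random or spectral start falls into this funnel.

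## 4 Optimality of the constant 3/2

Inequality (16) is nearly tight when $G\approx1-y^2/3$. We realize such a profile with a nearly quadratic loss.

We use the following result of Lu and Li [8], in the form for signed weights from [9, 20]. Let $Z=Z(y)$ be bounded, and suppose its essential supremum $\tau>0$ is an atom. For $s>\tau$ put

$$P(s)=s\Big(\frac1\alpha+\mathbb E\frac Z{s-Z}\Big),\qquad S(s)=s\,\mathbb E\frac{Zy^2}{s-Z}.$$

The function $P$ is convex, with minimizer $\bar s$, and $S$ is decreasing. Let $s_*$ solve $P(\max(s,\bar s))=S(s)$. Then the largest eigenvalue of $m^{-1}A^T\operatorname{diag}(Z(y_i))A$ converges in probability to $P(\max(s_*,\bar s))$.

**Theorem 2.** *For every $\alpha>3/2$ there are an admissible loss and $\kappa,x_0>0$ such that, for every $\varepsilon>0$, w.h.p.*

$$\psi_n(x)\le\psi_n(0)-\kappa x^2+\varepsilon\qquad\text{for all }|x|\le x_0.$$

*Proof.* Because $\alpha>3/2$, there is $\theta>1/(2\alpha)$ with $\theta<1-1/\alpha$ and $2\theta^2<(\alpha-1)/\alpha^2$. For large $K$, the function

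$$G(y)=\frac1\alpha-\theta\big(\min(y^2,K)-\mathbb E\min(y^2,K)\big)$$

satisfies

$$\sup G<1,\qquad\alpha\mathbb EG=1,\qquad\alpha\mathbb EG^2<1,\qquad\mathbb E[y^2G]<0.$$

Put $D=G/(1-G)$, which is bounded and has $\inf D>-1$. For $\delta\in(0,1)$ define

$$\ell(y,z)=D(y)z^2-\delta|z|+2(|z|-1)_+^2+5.$$

This loss is nonnegative and satisfies (A1) and (A2) with $p=2$. Its derivative on $z>0$ changes sign exactly once, which gives (A3). The term $-\delta|z|$ gives (A4). Constants below do not depend on $\delta$. Write $D_i=D(y_i)$ and $\mathbf D=\operatorname{diag}(D_i)$.

*Positivity at zero overlap.* Let $J=B^T\mathbf DB$. Gordon's comparison [21], which is the plain RDT bound, gives

$$\mathbb P\big(\lambda_{\min}(J)<s\big)\le2\,\mathbb P\Big(\min_{\|\mathbf z-\mathbf g'\|\le\|\mathbf h\|}\sum_iD_iz_i^2\le s\Big).$$

Here $\mathbf g'\in\mathbb R^m$ and $\mathbf h\in\mathbb R^N$ are independent standard Gaussian vectors. For $t>0$ with $1+t\inf D>0$, weak duality bounds the minimum below by

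$$\sum_i\frac{D_i(g_i')^2}{1+tD_i}-\frac{\|\mathbf h\|^2}t.$$

The function $\alpha\mathbb E\frac D{1+tD}-\frac1t$ vanishes at $t=1$, where its derivative is $1-\alpha\mathbb EG^2>0$. Take $t$ slightly above $1$. Bernstein's inequality gives $J\succeq\eta mI$ for some $\eta>0$, except with exponentially small probability. By a union bound, the same holds w.h.p. after deleting any one row.

*A negative direction.* Apply the spectral result with $Z=-D$. Its supremum is an atom in $(0,1)$, and

$$P(1)=0,\qquad P'(1)=\frac1\alpha-\mathbb EG^2>0,\qquad S(1)=-\mathbb E[y^2G]>0.$$

Hence $\bar s<1<s_*$ and $P(s_*)>0$. After decreasing $\eta$, the matrix $A^T\mathbf DA$ has w.h.p. an eigenvalue below $-\eta m$. Its eigenvector has nonzero first coordinate, because $J\succ0$.

Let $w^\circ$ minimize $\sum_iD_i(g_i+b_i^Tw)^2$, and put $v_i=g_i+b_i^Tw^\circ$. Scaling the eigenvector to have first coordinate $1$ shows that

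$$\sum_iD_iv_i^2\le-\eta m.\tag{17}$$

Let $w^{(i)}$ be the minimizer without row $i$. The first-order conditions give

$$v_i=\big(1-D_ib_i^TJ^{-1}b_i\big)\big(g_i+b_i^Tw^{(i)}\big).$$

W.h.p. the first factor and $\|w^{(i)}\|$ are bounded by $C$ for all $i$. Since $w^{(i)}$ is independent of row $i$, Markov's inequality gives $\sum_iv_i^4\le Cm$ with probability at least $3/4$.

*Descent.* Let $w$ minimize $L(0,\cdot)$ and put $z_i=b_i^Tw$. Comparison with $w=0$ gives $\eta m\|w\|^2\le\delta\sum_i|z_i|$. Hence $\sum_iz_i^2\le C\delta^2m$. The set $I=\{i:|z_i|+|xv_i|>1\}$ therefore has at most $C(\delta^2+x^2)m$ elements.

Average the loss at the two points $(x,xw^\circ\pm w)$. The loss is even, $-\delta|z|$ is concave, and the confining term vanishes outside $I$. Therefore

$$n\psi_n(x)\le n\psi_n(0)+x^2\sum_iD_iv_i^2+2x^2\sum_{i\in I}v_i^2.$$

By Cauchy–Schwarz, the last sum is at most $C(\delta+|x|)m$. Fix $\delta$ small. By (17), for all small $|x|$ we have $\psi_n(x)\le\psi_n(0)-\eta x^2/2$ with probability at least $1/2$. Every limit $\psi$ in Lemma 1 is deterministic, so it satisfies the same inequality. Lemma 1(b) completes the proof. ∎

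## 5 Conclusion

For $1<\alpha\le3/2$, the exact unconstrained manifold of every admissible loss has a spurious funnel at zero overlap. The single-funnel value $1.4$ reported in [1] therefore cannot be retained once the norm constraint is removed, at any level of lifting. By Theorem 2, $3/2$ is exactly the largest ratio at which all admissible losses have this funnel.

Two questions remain. The loss in Theorem 2 need not be minimized at $|z|=y$, and we do not know whether losses that are can approach $3/2$. We also do not determine the ratio at which the amplitude or intensity manifold loses its last spurious funnel, which may lie at nonzero overlap.
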